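\documentclass[]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\eps}{\varepsilon}

\title{Processor Sharing Queues with Infinite Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We define a traffic intensity $\rho$ for a single-channel queue with i.i.d.\ interarrival times and i.i.d.\ service times, with no assumption on moments or tails. We call a queue stable if the time-averaged laws of the number of customers are tight. We first show that processor sharing is stable if $\rho<1$ and that no discipline is stable if $\rho>1$, whatever the dependence between arrivals and services. If these are independent and not both deterministic, processor sharing is stable if and only if $\rho<1$. In particular, the input of a fractional Erlang queue of index $\nu\in(0,1)$ gives a stable processor sharing queue for all values of the rates. Then we study processor sharing with independent arrivals and services having infinite means and asymptotically proportional, regularly varying tails. We obtain a limit law for tail index $\nu\in(0,1)$, and a time-averaged Yule--Simon law for tail index $1$ and $\rho<1$. Finally, for the independent fractional Erlang input, we determine the logarithmic asymptotics of the tail of the limit law and the growth of the sojourn times.
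\end{abstract}

\maketitle

\section{Introduction}
The regime of a classical single-channel queue is read from its traffic intensity, the ratio of the mean service time to the mean interarrival time. Below $1$ the queue is stable and above $1$ it is not, for any stationary ergodic input and any discipline that does not waste capacity (\cite{Lindley,Loynes}).

In fractional queues both means are infinite. Two kinds of such queues concern us. The first is obtained by running a Markovian queue on an inverse stable clock, as was done in \cite{CPP} for $M/M/1$ and in \cite{ALP} for $M/E_k/1$. Ascione, Leonenko and Pirozzi \cite{ALP} showed that the resulting queue has i.i.d.\ Mittag-Leffler interarrival times and i.i.d.\ generalized Erlang service times, and that arrivals and services are not independent. In the second kind, arrivals and services have independent clocks (\cite{AC,BGS}). Both \cite{AC} and \cite{BGS} point out that the usual traffic intensity is not available for these models, and in \cite{AC} scaling limits are used in its place.

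If customers are served in order of arrival, no function of the two distributions can replace it. The queue of \cite{ALP} is stable for $\lambda<\mu$, while the independent queue with the same distributions is never stable (Remark \ref{rmk:fcfs}). For independent arrivals and services with infinite means, the tightness of the waiting times under this discipline is decided by Erickson's test \cite{Erickson}; see also \cite{Szczotka}.

In this paper we show that a traffic intensity does exist once the discipline may be chosen. For an interarrival time $T$ and a service time $S$ it is
\begin{equation*}
\rho=\inf_{K\ge1}\ \sup_{x>0}\ \frac{\E[S\wedge x]}{\E[T\wedge Kx]},
\end{equation*}
and the discipline that attains it is processor sharing (\cite{Kleinrock}). Stability refers throughout to the number of customers, averaged over time. Processor sharing has been studied for stationary input in \cite{BT,Moyal} and in overload in \cite{JMR}. Truncated means appear in \cite{Erickson} and in the analysis of the foreground-background discipline (\cite{NW}). Infinite-server queues and shot noise with infinite-mean renewal input are treated in \cite{IMM,MV,MR}. We are not aware of a published stability criterion for processor sharing when both means are infinite.

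In Section \ref{sec2} we fix the model and recall the fractional Erlang input. In Section \ref{sec3} we define $\rho$ and compute it in the main cases. It is the usual ratio when the means are finite, and it is $0$ for every fractional Erlang input of index $\nu\in(0,1)$.

Section \ref{sec4} contains the main result. For any dependence between the two i.i.d.\ sequences, processor sharing is stable if $\rho<1$, with bounded time-averaged moments of every order $p<1/\rho-1$, and no discipline is stable if $\rho>1$. For independent sequences, not both deterministic, $\rho<1$ is necessary and sufficient for the stability of processor sharing.

In Section \ref{sec5} we consider processor sharing with independent sequences whose tails are regularly varying and asymptotically proportional. For tail index $\nu\in(0,1)$ the state probabilities converge to a proper law, for every ratio of the tails. For index $1$, infinite means and $\rho<1$, their time averages converge to a Yule--Simon law, which shows that the exponent $1/\rho-1$ is sharp.

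Finally, in Section \ref{sec6}, we treat the independent fractional Erlang input under processor sharing. In Subsection \ref{sub61} we show that the limit law has a stretched exponential tail and we find the constant in the exponent. In Subsection \ref{sub62} we show that the sojourn time of the $m$-th customer is asymptotic, in probability, to its service time multiplied by an explicit multiple of $(\log m)^{1/(1-\nu)}$.

\section{Single-channel queues}\label{sec2}
Let $(T_i)_{i\ge1}$ and $(S_i)_{i\ge1}$ be two sequences of random variables with values in $(0,+\infty)$, each of them i.i.d., with distribution functions $F$ and $G$. We write $T$ and $S$ for generic terms, $\oF=1-F$, $\oG=1-G$ and
\begin{equation*}
m_F(x)=\E[T\wedge x]=\int_0^x\oF(y)dy,\qquad m_G(x)=\E[S\wedge x]=\int_0^x\oG(y)dy.
\end{equation*}
Both functions are concave and non-decreasing. The pair of sequences is the \emph{input}. Its joint law is arbitrary, unless we say that the input is \emph{independent}, meaning that the two sequences are independent of each other.

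The system is empty at time $0$. Customer $i$ arrives at time $A_i=T_1+\dots+T_i$ and needs $S_i$ units of work. We put $A_0=0$, and $A(t)$ is the number of arrivals up to time $t$. A \emph{discipline} is any measurable assignment of service rates, with sum at most $1$, to the customers present; it may depend on the whole input. We denote by $D_i$ the departure time of customer $i$ and by $N(t)=\#\{i:A_i\le t<D_i\}$ the number of customers. We say that the queue is \emph{stable} if
\begin{equation*}
\lim_{n\to+\infty}\ \sup_{t>0}\ \frac1t\int_0^t\bP(N(u)\ge n)du=0.
\end{equation*}
The letter $\tau$ always denotes a time which is uniform on $[0,t]$ and independent of everything else. Thus stability means that $N(\tau)$ is tight as $t$ varies.

Let us collect some elementary estimates. Wald's identity for the variables $T_i\wedge t$, and Markov's inequality for $e^{-A_M/t}$ together with $1-e^{-z}\ge(z\wedge1)/2$, give
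\begin{equation}\label{eq:renewal}
\E[A(t)]\le\frac{2t}{m_F(t)},\qquad \bP(A(t)\ge M)\le\exp\Big(1-\frac{Mm_F(t)}{2t}\Big).
\end{equation}
Hence, for an independent input and a measurable $f\ge0$,
\begin{equation}\label{eq:firstmoment}
\E\Big[\sum_{i=1}^{A(\tau)}f(\tau-A_i,S_i)\Big]\le\frac{2}{m_F(t)}\int_0^t\E[f(a,S)]da.
\end{equation}
Moreover, summing separately the terms with $2^{-j}y\le s$ and with $2^{-j}y>s$, we have
\begin{equation}\label{eq:dyadic}
\sum_{j=0}^{+\infty}\frac{(s\wedge2^{-j}y)^2}{2^{-j}y}\le4(s\wedge y),\qquad s,y>0.
\end{equation}

Under \emph{processor sharing}, PS for short, each customer present at time $u$ is served at rate $1/N(u)$. Given an observation time $s$, the \emph{age} of a customer with $A_i\le s$ is $a_i=s-A_i$, whether or not it has already left. As is usual for this discipline (see, for instance, \cite{GPW}), we work with the cumulative service
\begin{equation*}
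V(a)=\int_{s-a}^s\frac{du}{N(u)},
\end{equation*}
where $1/0=+\infty$ and $N(u)=0$ for $u<0$. Two properties follow from the definition.
\begin{itemize}
\item[(P1)] Customer $i$ is present at time $s$ if and only if $S_i>V(a_i)$.
\item[(P2)] If $V(a)<+\infty$, the server performs exactly $a$ units of work in $[s-a,s]$ and each customer receives at most $V(a)\le a$ of them. A customer of age $a_i>a$ who receives some of them has $S_i>V(a_i)-V(a)$.
\end{itemize}
We also need a known monotonicity property (compare \cite{BT}), whose short proof we include.

\begin{lem}\label{lem:mono}
Consider two PS queues with the same arrival times and with service times $0\le S_i'\le S_i$. Then $D_i'\le D_i$ for every $i$. Consequently $N'\le N$, and the residual work of each customer in the primed queue never exceeds its residual work in the other.
\end{lem}
\begin{proof}
Otherwise, among the customers with $D_i<D_i'$, choose one with the smallest $D_i$. Then $N'\le N$ on $[0,D_i)$. So by time $D_i$ this customer has received at least $S_i\ge S_i'$ in the primed queue, which contradicts $D_i'>D_i$.
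\end{proof}

Now fix $\nu\in(0,1)$, $\lambda,\mu>0$ and an integer $k\ge1$. We call an input \emph{fractional Erlang} if, in the notation of \cite{ALP}, $T\sim ML_\nu(\lambda)$ and $S\sim GE_\nu(k,k\mu)$, that is,
\begin{equation*}
\E[e^{-vT}]=\frac{\lambda}{\lambda+v^\nu},\qquad\E[e^{-vS}]=\Big(\frac{k\mu}{k\mu+v^\nu}\Big)^k.
\end{equation*}
By the Tauberian theorem, as $x\to+\infty$,
\begin{equation}\label{eq:tails}
\oF(x)\sim\frac{x^{-\nu}}{\lambda\Gamma(1-\nu)},\qquad\oG(x)\sim\frac{x^{-\nu}}{\mu\Gamma(1-\nu)}.
\end{equation}
Let $\sigma_\nu$ be the subordinator with $\E[e^{-v\sigma_\nu(u)}]=e^{-uv^\nu}$ and let $L_\nu$ be its inverse. The arrival times can be written as $A_i=\sigma_\nu(J_i)$, where the $J_i$ are the points of an independent Poisson process of rate $\lambda$ (\cite{MNV}). So the finite-dimensional distributions of $A(t\,\cdot)/t^\nu$ converge to those of $\lambda L_\nu(\cdot)$. Recall also (\cite{Bingham}) that $L_\nu(1)$ has the law of $\sigma_\nu(1)^{-\nu}$, has mean $1/\Gamma(1+\nu)$ and has finite exponential moments of all orders.

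\begin{rmk}\label{rmk:fcfs}
Suppose that customers are served in order of arrival. The queue of \cite{ALP} has a dependent fractional Erlang input, and it is the classical $M/E_k/1$ queue observed at the independent time $L_\nu(t)$. Hence it is stable if and only if $\lambda<\mu$.

With the independent fractional Erlang input the queue is never stable. Indeed $\bP(1<L_\nu(1)<L_\nu(2))>0$, and the probability that one of the first $\lfloor\lambda t^\nu\rfloor$ service times exceeds $3t$ has a positive limit. So there is $c>0$ such that, for each $n$ and all large $t$, with probability at least $c$ a customer with $S_i>3t$ arrives by time $t$ and at least $n$ customers arrive in $(t,2t]$. In that case $N\ge n$ on $[2t,3t]$.
\end{rmk}

\section{Traffic intensity}\label{sec3}
We define the \emph{traffic intensity} of the pair $(F,G)$ as
\begin{equation*}
\rho=\lim_{K\to+\infty}\ \limsup_{x\to+\infty}\frac{m_G(x)}{m_F(Kx)}\in[0,+\infty].
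\end{equation*}
The outer limit exists by monotonicity. The two truncation levels have a simple meaning. If $K$ customers share the server for a time $Kx$, each of them can take at most $x$ from it, while the frequency of the arrivals over that time is governed by $m_F(Kx)$. Let us check that this is the quantity given in the Introduction.

\begin{lem}\label{lem:rho}
If $\rho<\theta<+\infty$, there is $K\ge1$ such that $m_G(x)\le\theta m_F(Kx)$ for all $x>0$. Consequently $\rho=\inf_{K\ge1}\sup_{x>0}m_G(x)/m_F(Kx)$.
\end{lem}
\begin{proof}
Choose $K_0\ge1$ and $x_0>0$ with $m_G(x)\le\theta m_F(K_0x)$ for $x\ge x_0$. Then choose $K\ge K_0$ with $K\theta m_F(K_0x_0)\ge K_0x_0$. Only $x<x_0$ needs to be considered. If $Kx\ge K_0x_0$, then $m_G(x)\le m_G(x_0)\le\theta m_F(Kx)$. Otherwise, by concavity,
\begin{equation*}
\theta m_F(Kx)\ge\theta\frac{Kx}{K_0x_0}m_F(K_0x_0)\ge x\ge m_G(x).\qedhere
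\end{equation*}
\end{proof}

\begin{lem}\label{lem:values}
The following statements hold.
\begin{itemize}
\item[(i)] If $\E[T]<+\infty$, then $\rho=\E[S]/\E[T]$.
\item[(ii)] If $\oF$ is regularly varying with index $-\nu$, $\nu\in(0,1)$, then $\rho=0$ when $\oG(x)=O(\oF(x))$, and $\rho=+\infty$ otherwise.
\item[(iii)] If $\oF$ is regularly varying with index $-1$, $\E[T]=+\infty$ and $\oG(x)\sim r\oF(x)$ with $r\in(0,+\infty)$, then $\rho=r$.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) is monotone convergence. For the others we use Karamata's theorem (\cite{BGT}). In (ii) we have $m_F(Kx)\sim K^{1-\nu}x\oF(x)/(1-\nu)$. If $\oG=O(\oF)$, then $m_G=O(m_F)$ and the upper limit is $O(K^{\nu-1})$. If not, the upper limit is infinite for every $K$, since $m_G(x)\ge x\oG(x)$. In (iii) the function $m_F$ is slowly varying and $m_G\sim rm_F$.
\end{proof}

\section{Stability}\label{sec4}
In this section $F$ and $G$ are arbitrary. We examine in turn the three possible positions of $\rho$ with respect to $1$.

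\subsection{Subcritical traffic}
We begin by counting the large rises of a random walk with negative drift, by means of the classical exponential test function. Let $\phi(z)=e^z-1-z$. Then $\phi\ge0$, and $\phi(z)\le z^2$ for $|z|\le1$.

\begin{lem}\label{lem:rises}
Let $X_1,X_2,\dots$ be i.i.d.\ copies of $X$, and let $\kappa>0$ satisfy $\kappa|X|\le1$ and $\kappa\E[X^2]\le-\E[X]$. For $y>0$, let $R$ be the largest number of disjoint blocks of consecutive indices in $\{1,\dots,M\}$ over each of which the $X_i$ sum to at least $y$. Then
\begin{equation*}
\E[R]\le\frac{M\kappa^2\E[X^2]}{\phi(\kappa y)}.
\end{equation*}
\end{lem}
\begin{proof}
We have $\E[e^{\kappa X}]-1=\kappa\E[X]+\E[\phi(\kappa X)]\le0$. Hence, for $z\ge0$,
\begin{align*}
\E[\phi(\kappa(z+X)^+)]-\phi(\kappa z)&\le e^{\kappa z}(\E[e^{\kappa X}]-1)-\kappa\E[X]\\
&\le\E[\phi(\kappa X)]\le\kappa^2\E[X^2].
\end{align*}
Start from $Z_0=0$ and put $Z_i=(Z_{i-1}+X_i)^+$, except that $Z_i$ is reset to $0$ whenever this value is at least $y$. Every block with sum at least $y$ contains a reset. Each step raises $\phi(\kappa Z)$ by at most $\kappa^2\E[X^2]$ in mean, and each reset lowers it by at least $\phi(\kappa y)$. Since $\phi(\kappa Z_M)\ge0$, the bound follows.
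\end{proof}

The next Lemma is the key estimate. It says that, on average over the times with at least $n$ customers, $n$ of them together get a fixed share of the server, up to an exponentially small error.

\begin{lem}\label{lem:key}
Let $\rho<\theta<1$. There are $C,c>0$, depending only on $F$, $G$ and $\theta$, such that the PS queue satisfies, for all integers $n\ge1$ and all $t>0$,
\begin{equation}\label{eq:key}
\E\Big[1-\frac{n}{N(\tau)};\ N(\tau)\ge n\Big]\le\theta\,\bP(N(\tau)\ge n)+Ce^{-cn}.
\end{equation}
\end{lem}
\begin{proof}
The set $\{u\in[0,t):N(u)\ge n\}$ is a finite union of maximal intervals. Each such interval $I$ starts at an arrival time $A_j$ with $N(A_j)=n$. Let $B_I$ be the block of indices $i>j$ with $A_i\in I$. These blocks are disjoint and $\sum_{i\in B_I}T_i\le|I|$. During $I$ the server performs $|I|$ units of work, and no customer receives more than $\int_Idu/N(u)\le|I|/n$. Separating the $n$ initial customers from the others, we obtain
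\begin{equation}\label{eq:balance}
\int_I\Big(1-\frac{n}{N(u)}\Big)du\le\sum_{i\in B_I}\Big(S_i\wedge\frac{|I|}{n}\Big).
\end{equation}
Call $I$ \emph{heavy} if the right-hand side exceeds $\theta|I|$, and let $H$ be the total length of the heavy intervals. The left-hand side of \eqref{eq:balance} is always at most $|I|$. So it is enough to prove that $\E[H]\le Cte^{-cn}$.

Choose $\theta_0,\alpha,\beta$ with $\rho<\theta_0<\alpha<\beta\theta$ and $\beta<1$. By Lemma \ref{lem:rho} there is $K\ge1$ with $m_G(x)\le\theta_0m_F(Kx)$ for all $x>0$. For a given $x$ write $m=m_F(Kx)$ and
\begin{equation*}
X_i=(S_i\wedge x)-\alpha m,\qquad X_i'=\beta m-(T_i\wedge Kx).
\end{equation*}
Each of these two sequences is i.i.d.\ and bounded by $Kx$ in absolute value. Their means are at most $-(\alpha-\theta_0)m$ and $-(1-\beta)m$, and their second moments are at most
\begin{equation*}
v(x):=\E[(S\wedge x)^2]+2\E[(T\wedge Kx)^2]\le3Kxm.
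\end{equation*}
Thus Lemma \ref{lem:rises} applies to both with $\kappa=c_0/x$, where $c_0=\min\{\alpha-\theta_0,1-\beta\}/(3K)$.

Let $x$ run over the values $2^{-l}t/n$, $l\ge0$, and assign to an interval $I$ the value with $x/2<|I|/n\le x$. If $I$ is heavy, then
\begin{equation*}
\sum_{i\in B_I}X_i+\frac\alpha\beta\sum_{i\in B_I}X_i'=\sum_{i\in B_I}(S_i\wedge x)-\frac\alpha\beta\sum_{i\in B_I}(T_i\wedge Kx)\ge\Big(\theta-\frac\alpha\beta\Big)\frac{nx}{2}.
\end{equation*}
Hence one of the two sums on the left is at least $c_1nx$, with $c_1=(\theta-\alpha/\beta)/4$. Each alternative involves only one of the two input sequences, which is why their joint law plays no role.

Take $M=\lceil nt/m_F(t)\rceil\le2nt/m_F(t)$. On $\{A(t)<M\}$ all the blocks lie in $\{1,\dots,M\}$. By \eqref{eq:renewal} and Lemma \ref{lem:rises},
\begin{equation*}
\E[H]\le te^{1-n/2}+\frac{2nMc_0^2}{\phi(c_0c_1n)}\sum_x\frac{v(x)}{x}.
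\end{equation*}
By \eqref{eq:dyadic} and the concavity of $m_F$,
\begin{equation*}
\sum_x\frac{v(x)}x\le4m_G(t/n)+8Km_F(Kt/n)\le12K^2m_F(t).
\end{equation*}
Therefore $\E[H]/t\le e^{1-n/2}+48K^2c_0^2n^2/\phi(c_0c_1n)$, which decays exponentially in $n$.
\end{proof}

\begin{thm}\label{thm:sub}
Let $\rho<1$ and $0<p<1/\rho-1$, where $1/0=+\infty$. There is a finite constant $C$, depending only on $F$, $G$ and $p$, such that for every joint law of the input the PS queue satisfies
\begin{equation*}
\frac1t\int_0^t\E[N(u)^p]du\le C\qquad\text{for all }t>0.
\end{equation*}
In particular, the PS queue is stable.
\end{thm}
\begin{proof}
Choose $\theta$ with $\rho<\theta<1/(p+1)$. Multiply \eqref{eq:key} by $n^{p-1}$ and sum over $n$. Both sides are finite, since $N(\tau)\le A(t)$ has all moments by \eqref{eq:renewal}. We find that $\E[\psi(N(\tau))]$ is bounded above by a constant depending only on $F$, $G$ and $p$, where
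\begin{equation*}
\psi(j)=\sum_{n=1}^{j}n^{p-1}\Big(1-\theta-\frac nj\Big)\sim\frac{1-\theta(p+1)}{p(p+1)}\,j^p,\qquad j\to+\infty,
\end{equation*}
and $\psi(0)=0$. The coefficient is positive, so $\psi(j)\ge c'j^p-C'$ for all $j\ge0$, with constants $c',C'>0$ depending only on $\theta$ and $p$.
\end{proof}

\subsection{Supercritical traffic}
For a general $F$ the arrivals obey no law of large numbers. However, when $\rho\ge1$, we can select time horizons along which a one-sided law holds.

\begin{lem}\label{lem:horizons}
Let $1\le\theta\le\rho$ with $\theta$ finite. There are $t_l\to+\infty$ and $x_l=o(t_l)$, depending only on $F$, $G$ and $\theta$, such that for all $u\in(0,1]$ and $\theta'\in(0,\theta)$
\begin{equation*}
\lim_{l\to+\infty}\bP\Big(\sum_{i=1}^{A(ut_l)}(S_i\wedge x_l)\ge\theta'ut_l\Big)=1.
\end{equation*}
\end{lem}
\begin{proof}
For $l\ge2$ choose $x=x_l\ge1$ with $m_G(x)\ge(\theta-1/l)m$, where $m=m_F(4^lx)$. In particular $m\le2x$. By \eqref{eq:dyadic} with $y=4^lx$, one of the $l$ numbers $t=2^jx$, $l<j\le2l$, satisfies $\E[(T\wedge t)^2]\le4mt/l$. Let $t_l=t$ be such a number.

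Fix $u'<u$ with $\theta u'>\theta'u$ and put $M=\lfloor u't/m\rfloor\sim u't/m$. The sum $\sum_{i\le M}(T_i\wedge t)$ has mean at most $u't$ and variance at most $4t^2/l$. So it is less than $ut$ with probability tending to $1$. In that case no term has been truncated, and $A(ut)\ge M$. The sum $\sum_{i\le M}(S_i\wedge x)$ has mean at least $(\theta-o(1))u't$, and its variance is at most $x=o(t)$ times its mean. By Chebyshev's inequality it exceeds $\theta'ut$ with probability tending to $1$.
\end{proof}

\begin{thm}\label{thm:super}
Let $\rho>1$. There are $t_l\to+\infty$ such that, for every joint law of the input, every discipline and every $u\in(0,1]$, we have $N(ut_l)\to+\infty$ in probability. In particular, no discipline is stable.
\end{thm}
\begin{proof}
The service times of the customers who have left by time $ut_l$ sum to at most $ut_l$. Hence
\begin{equation*}
x_lN(ut_l)\ge\sum_{i=1}^{A(ut_l)}(S_i\wedge x_l)-ut_l,
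\end{equation*}
and we apply Lemma \ref{lem:horizons} with $1<\theta'<\theta\le\rho$. Instability follows by integrating over $u$.
\end{proof}

\subsection{Critical traffic}
Stability gives control on the whole past of a typical time. We will use this here and again in Section \ref{sec5}.

\begin{lem}\label{lem:max}
Suppose that the PS queue is stable and let $\eps\in(0,1)$. For every sufficiently large $n_0$ and every $t>0$, the following holds with probability at least $1-\eps$:
\begin{equation}\label{eq:good}
N(\tau)\le n_0\quad\text{and}\quad|\{u\in[\tau-a,\tau]:N(u)>n_0\}|\le\frac{\eps a}{3}\ \text{ for all }a>0.
\end{equation}
On this event, with observation time $\tau$, we have $V(a)\ge a/(2n_0)$ for all $a>0$.
\end{lem}
\begin{proof}
Take $n_0$ with $\bP(N(\tau)>n_0)\le\eps^2/4$ for all $t$. The one-sided maximal inequality (\cite{Riesz}) states that, for $f\ge0$, the set of those $s$ with $\sup_{a>0}a^{-1}\int_{s-a}^sf>y$ has measure at most $y^{-1}\int f$. Apply it to the indicator of $\{u\in[0,t]:N(u)>n_0\}$. Then \eqref{eq:good} fails with probability at most $(1+3/\eps)\eps^2/4\le\eps$. The last claim holds because $N\le n_0$ on at least half of $[\tau-a,\tau]$.
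\end{proof}

We can now complete the criterion.

\begin{thm}\label{thm:iff}
Suppose that the input is independent and that $T$ and $S$ are not both deterministic. Then the PS queue is stable if and only if $\rho<1$.
\end{thm}
\begin{proof}
By Theorems \ref{thm:sub} and \ref{thm:super}, we only have to exclude that $\rho=1$ and the queue is stable. Suppose that this happens. Apply Lemma \ref{lem:max} with $\eps=1/4$, taking $n_0$ so large that $m_G(x)\le2m_F(2n_0x)$ for all $x>0$. The observation time is $\tau$.

Consider first $\E[T]=+\infty$. The total idle time up to $t$ is $\sup_{s\le t}(s-\sum_{i\le A(s)}S_i)$. Lemma \ref{lem:horizons} with $\theta=1$, applied to finer and finer finite grids of values of $u$, shows that the idle time up to $t_l$ is $o(t_l)$ in probability. Hence
\begin{equation}\label{eq:neveridle}
\bP(N(\tau)=0)\to0\qquad\text{along }t=t_l.
\end{equation}
On the other hand, define the events
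\begin{equation*}
B=\Big\{V(a)\ge\frac a{2n_0}\text{ for all }a>0\Big\},\qquad B'=\Big\{S_i\le\frac{a_i}{2n_0}\text{ for all }i\le A(\tau)\Big\}.
\end{equation*}
We have $\bP(B)\ge3/4$, and $N(\tau)=0$ on $B\cap B'$ by (P1). Let $\mathcal A$ be the $\sigma$-algebra generated by $\tau$ and the arrival times. Given $\mathcal A$, both events are decreasing in the independent variables $S_1,\dots,S_{A(\tau)}$; for $B$ this is Lemma \ref{lem:mono}. By Harris' inequality (\cite{Harris}), decreasing events of independent variables are positively correlated, so
\begin{equation*}
\bP(B\cap B'|\mathcal A)\ge\bP(B|\mathcal A)\prod_{i\le A(\tau)}(1-q_i),\qquad q_i=\oG\Big(\frac{a_i}{2n_0}\Big).
\end{equation*}
By \eqref{eq:firstmoment} we have $\E[\sum_iq_i]\le4n_0m_G(t/(2n_0))/m_F(t)\le8n_0$. By the same inequality, for a fixed $a_0$, the probability that some age is at most $a_0$ is at most $2a_0/m_F(t)\to0$. Thus, for large $t$, with probability at least $1/2$ we have $\sum_iq_i\le32n_0$ and $q_i\le1/2$ for all $i$. Then the product is at least $e^{-64n_0}$. It follows that $\bP(N(\tau)=0)\ge e^{-64n_0}/4$ for all large $t$, which contradicts \eqref{eq:neveridle}.

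Now let $\E[T]<+\infty$, so that $\E[S]=\E[T]$, and let $W(u)$ be the total residual work at time $u$. By \eqref{eq:firstmoment}, the mean number of customers with $S_i>\max\{y,a_i/(2n_0)\}$ is at most $4n_0\E[S;S>y]/m_F(t)$. For a suitable $y$ this is at most $1/4$ for all $t\ge1$. Together with \eqref{eq:good} and (P1), this gives
\begin{equation}\label{eq:work}
\bP(W(\tau)\le w)\ge1/2,\qquad w=n_0y,\ t\ge1.
\end{equation}
But $W(A_i-)$ is distributed as the maximum of the first $i-1$ steps of a centred non-degenerate random walk, so it tends to infinity in probability (\cite{Lindley}). The time spent with $W\le w$ in $[A_{i-1},A_i)$ is at most $T_i\mathbf 1_{\{W(A_i-)\le w\}}$, whose mean tends to $0$ by uniform integrability. Summing over $i\le2t/\E[T]+1$ and using the law of large numbers for $A(t)$, we get $\bP(W(\tau)\le w)\to0$, which contradicts \eqref{eq:work}.
\end{proof}

\begin{rmk}
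Some restriction is needed at $\rho=1$. If $\E[T]<+\infty$ and $S_i=T_{i+1}$, then $\rho=1$ and $N\le1$. We make no claim about other disciplines at $\rho=1$.
\end{rmk}

From Lemma \ref{lem:values}, Eq.\ \eqref{eq:tails} and Theorems \ref{thm:sub} and \ref{thm:super} we obtain the following Corollary.

\begin{cor}
Let $T\sim ML_\nu(\lambda)$ with $\nu\in(0,1)$, and let the joint law of the input be arbitrary. If $\oG(x)=O(x^{-\nu})$, the PS queue is stable, with bounded time-averaged moments of all orders. Otherwise no discipline is stable. In particular every fractional Erlang input, including that of \cite{ALP} and the independent one, gives a stable PS queue for all $\lambda$, $\mu$ and $k$.
\end{cor}

\section{Limit state probabilities}\label{sec5}
From now on the input is independent, $\E[T]=+\infty$ and the discipline is PS.

We will compare the queue with the following \emph{marking procedure}. Fix measurable functions $q_j:[0,+\infty)\to[0,1]$, $j\ge1$. Examine the customers who have arrived by the observation time, from the oldest to the youngest. If $j-1$ customers have been marked so far and the next one has age $a$, mark it with probability $q_j(a)$, using a coin independent of the arrivals and of the other coins. Usually the coin is the customer's own service time.

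\begin{lem}\label{lem:marks}
Suppose that $q_j(a)/\oF(a)\to y_j\in(0,+\infty)$ as $a\to+\infty$, for each $j$. Then the number $Y$ of marks with observation time $t$ satisfies
\begin{equation*}
\lim_{t\to+\infty}\bP(Y\ge n)=\prod_{j=1}^n\frac{y_j}{1+y_j}.
\end{equation*}
\end{lem}
\begin{proof}
Fix $j\ge1$. Let $\chi_i$ be the indicator of the event that $A_i\le t$ and exactly $j-1$ of the customers $1,\dots,i-1$ are marked. Then
\begin{equation*}
\bP(Y\ge j)=\E\Big[\sum_i\chi_iq_j(a_i)\Big],\qquad\beta_j:=\bP(A(t)\ge1,\ \chi_{A(t)}=1)=\E\Big[\sum_i\chi_i\oF(a_i)\Big].
\end{equation*}
Since $\E[T]=+\infty$, the renewal theorem (\cite[Chapter XI]{Feller}) shows that the mean number of arrivals in $[t-a_0,t]$ tends to $0$ for each $a_0$. Hence $\bP(Y\ge j)=y_j\beta_j+o(1)$. For the same reason, the probability $\E[\sum_i\chi_iq_j(a_i)\oF(a_i)]$ that the $j$-th mark goes to the last customer tends to $0$. This holds for every $j$, so $\beta_j=\bP(Y=j-1)+o(1)$. We obtain
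\begin{equation*}
(1+y_j)\bP(Y\ge j)=y_j\bP(Y\ge j-1)+o(1),
\end{equation*}
and the claim follows by induction.
\end{proof}

\begin{lem}\label{lem:present}
Suppose that the $j$-th mark is given to the next customer with $S_i>a_i/j$. Then all marked customers are present at the observation time. This remains true if only some of the customers are examined.
\end{lem}
\begin{proof}
If the first $j-1$ marked customers are present at the observation time, the $j$-th one shares the server with them from its arrival. So it receives at most $a_i/j<S_i$.
\end{proof}

Let us first consider a tail index less than $1$. If $\oF$ is regularly varying with index $-\nu$, $\nu\in(0,1)$, the Dynkin--Lamperti theorem (\cite[Section 8.6]{BGT}) states that $(t-A_{A(t)})/t$ converges in law to the Beta$(1-\nu,\nu)$ distribution. In particular
\begin{equation}\label{eq:DL}
\limsup_{t\to+\infty}\bP(t-A_{A(t)}\le\delta t)\le C_\nu\delta^{1-\nu},\qquad\delta\in(0,1).
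\end{equation}

\begin{thm}\label{thm:limit}
Let the input be independent, let $\oF$ be regularly varying with index $-\nu$, $\nu\in(0,1)$, and let $\oG(x)\sim r\oF(x)$ with $r\in(0,+\infty)$. Then, under PS, $N(t)$ converges in law as $t\to+\infty$ to a random variable $N_{\nu,r}$ whose law depends only on $\nu$ and $r$. It has finite moments of all orders, and
\begin{equation}\label{eq:lower}
\bP(N_{\nu,r}\ge n)\ge\prod_{j=1}^n\frac{rj^\nu}{1+rj^\nu}.
\end{equation}
\end{thm}
\begin{proof}
Let us construct the limit. Let $(u_i,s_i)$ be the points of a Poisson process on $(0,+\infty)^2$, independent of $\sigma_\nu$, with mean number $rus^{-\nu}/\Gamma(1-\nu)$ of points in $(0,u]\times(s,+\infty)$. Regard each point as a customer with arrival time $\sigma_\nu(u_i)$ and service time $s_i$. Let $\cN^\eps(s)$ be the number of customers at time $s$ in the PS queue that admits only those with $s_i>\eps$. By Lemma \ref{lem:mono} it increases, as $\eps\downarrow0$, to a limit $\cN(s)\le+\infty$.

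The law of the family $\{(\sigma_\nu(u_i),s_i)\}$ does not change if both coordinates are multiplied by the same constant. So the law of $\cN(s)$ does not depend on $s>0$. Only countably many times are arrival or departure times of $\cN^1$ with positive probability. By scaling, a fixed $s$ is almost surely not an arrival or departure time of $\cN^\eps$, except for countably many $\eps$. We avoid these values below.

Let $N_t^\eps(s)$ be the number of customers at time $st$ in the original queue when only those with $S_i>\eps t$ are admitted. Put $b_t=1/(\Gamma(1-\nu)\oF(t))$. The process $A_{\lfloor b_tu\rfloor}/t$ converges in law to $\sigma_\nu(u)$ in the Skorokhod space, and the point process $\{(i/b_t,S_i/t)\}$ converges to $\{(u_i,s_i)\}$ (\cite[Chapters 6 and 7]{Resnick}). By independence the convergence is joint, and $\sigma_\nu$ is almost surely continuous at every $u_i$. So the rescaled arrival and service times of any fixed number of initial admitted customers converge in law. For finitely many customers, the departure times are the unique solution of
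\begin{equation*}
\int_{A_i}^{D_i}\frac{du}{\#\{j:A_j\le u<D_j\}}=S_i,\qquad D_i>A_i.
\end{equation*}
These equations pass to the limit by bounded convergence, so the departure times depend continuously on the data. Therefore $N_t^\eps(s)$ converges in law to $\cN^\eps(s)$. Since $N(t)\ge N_t^\eps(1)$, letting $\eps\downarrow0$ we obtain
\begin{equation*}
\limsup_{t\to+\infty}\bP(N(t)\le n)\le\bP(\cN(1)\le n).
\end{equation*}

For the converse, fix $\delta\in(0,1)$ and let $\eta$ be the total service time of the customers rejected up to time $t$. By \eqref{eq:renewal},
\begin{equation*}
\frac{\E[\eta]}{t}\le\frac{2m_G(\eps t)}{m_F(t)}\to2r\eps^{1-\nu}.
\end{equation*}
The total residual work at time $s$ is $\max_{0\le u\le s}(\sum_{i\ge1:\,u\le A_i\le s}S_i-(s-u))$. So at time $(1-\delta)t$ it differs by at most $\eta$ between the full and the reduced queue. By Lemma \ref{lem:mono}, the customers who are present at that time only in the full queue have total residual work at most $\eta$.

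Suppose that $N_t^\eps(1-\delta)\le n$, that nobody arrives in $((1-\delta)t,t]$ and that $(n+1)\eta<\delta t$. While any of these additional customers is present, they receive together at least a fraction $1/(n+1)$ of the capacity. So they have all left by time $t$, and $N(t)\le n$. By \eqref{eq:DL},
\begin{equation*}
\liminf_{t\to+\infty}\bP(N(t)\le n)\ge\bP(\cN(1-\delta)\le n)-C_\nu\delta^{1-\nu}-\frac{2r(n+1)\eps^{1-\nu}}{\delta}.
\end{equation*}
Letting $\eps\downarrow0$ and then $\delta\downarrow0$, we get $\bP(N(t)\le n)\to\bP(N_{\nu,r}\le n)$ with $N_{\nu,r}=\cN(1)$. The time averages have the same limit and $\rho=0$. So Theorem \ref{thm:sub} and Fatou's lemma show that $N_{\nu,r}$ is finite and has all moments. Finally, \eqref{eq:lower} follows from Lemmas \ref{lem:marks} and \ref{lem:present}, since $\oG(a/j)/\oF(a)\to rj^\nu$.
\end{proof}

\begin{rmk}
For the independent fractional Erlang input we have $r=\lambda/\mu$. The limit law does not depend on the number $k$ of phases, just as for the classical $M/E_k/1$ queue under PS. Unlike the classical one, it exists also for $\lambda\ge\mu$.
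\end{rmk}

For tail index $1$ the limit of the time averages can be computed. It is the distribution of Yule and Simon (\cite{Simon}), shifted to start at $0$.

\begin{thm}\label{thm:yule}
Let the input be independent, let $\oF$ be regularly varying with index $-1$, let $\E[T]=+\infty$, and let $\oG(x)\sim\rho\oF(x)$ with $\rho\in(0,1)$. Then, under PS, for every $n\ge1$,
\begin{equation*}
\lim_{t\to+\infty}\frac1t\int_0^t\bP(N(u)\ge n)du=\prod_{j=1}^n\frac{\rho j}{\rho j+1-\rho}=\frac{n!\,\Gamma(1/\rho)}{\Gamma(n+1/\rho)}.
\end{equation*}
\end{thm}
\begin{proof}
By Lemma \ref{lem:values} the traffic intensity is $\rho$, so the queue is stable. Fix $n$ and $\eps\in(0,(1-\rho)/3)$. Take $n_0\ge n/(1-\rho)$ as in Lemma \ref{lem:max} and put $K=2n_0/\eps$. The observation time is $\tau$. Let $Y_c$ be the number of marks when the $j$-th mark is given to the next customer with $S_i>ca_i/j$. By Lemma \ref{lem:marks},
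\begin{equation}\label{eq:Yc}
\lim_{t\to+\infty}\bP(Y_c\ge n)=\prod_{j=1}^n\frac{\rho j}{\rho j+c}.
\end{equation}
We will show that, with probability at least $1-\eps-o(1)$,
\begin{equation}\label{eq:sandwich}
n\wedge Y_{c_+}\le N(\tau)\le Y_{c_-},\qquad c_+=1-\rho+2\eps,\quad c_-=(1-\eps)(1-\rho-3\eps).
\end{equation}
The Theorem then follows from \eqref{eq:Yc} by letting $\eps\downarrow0$.

By Karamata's theorem, $a\oF(a)=o(m_F(a))$ and $\E[(T\wedge a)^2]\sim2a^2\oF(a)$, and the same holds for $G$. Put $b(a)=a/m_F(a)$. Truncation at $a$ and Chebyshev's inequality give, for each $u>0$ and in probability as $a\to+\infty$,
\begin{equation}\label{eq:wlln}
\frac1a\sum_{l\le ub(a)}T_l\to u,\qquad\frac1a\sum_{l\le ub(a)}S_l\to\rho u,\qquad\frac1a\max_{l\le ub(a)}S_l\to0.
\end{equation}
For the next definition only, extend the input to all integer indices. Call a pair $(i,a)$ \emph{regular} if:
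\begin{itemize}
\item every customer other than $i$ who arrives in $[A_i-Ka,A_i+a]$ has service time at most $\eps a/n_0$;
\item those who arrive in $(A_i,A_i+a]$ bring work at least $(\rho-\eps)a$;
\item those other than $i$ who arrive in $[A_i-\eps a,A_i+a]$ bring work at most $(\rho+2\eps)a$.
\end{itemize}
This event is independent of $S_i$. The probability $q(a)$ of its complement does not depend on $i$ and tends to $0$ by \eqref{eq:wlln}. Therefore the probability that some customer has $S_i>a_i/(4n_0)$ with $(i,a_i)$ not regular is at most
\begin{equation*}
\bP(A(t)>2b(t))+\frac{2}{m_F(t)}\int_0^t\oG\Big(\frac a{4n_0}\Big)q(a)da.
\end{equation*}
This tends to $0$, because $\oG(a/(4n_0))=O(\oF(a))$ and $m_F(t)\to+\infty$. From now on we assume that there is no such customer and that \eqref{eq:good} holds.

Let us prove the first inequality in \eqref{eq:sandwich}. Let $i$, of age $a$, be the $j$-th customer marked for $c_+$, with $j\le n$, and suppose that the previous $j-1$ are present at time $\tau$. By the choice of $n_0$, the pair $(i,a)$ is regular. At most $n_0$ customers younger than $i$ are present at time $\tau$, so the younger customers have received at least $(\rho-2\eps)a$ in $[\tau-a,\tau]$. If $i$ had left, then $i$ and the $j-1$ older marked customers would each have received at least $S_i$ in that interval. This gives $jS_i+(\rho-2\eps)a\le a$, against $S_i>c_+a/j$. So $i$ is present.

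For the second inequality we show, by induction from the oldest customer, that everyone with $S_i>(1-\eps)V(a_i)$ is marked for $c_-$. By (P1) this is enough. Let $i$ be such a customer, of age $a$, and let $j-1$ older customers be marked. Since $V(a)\ge a/(2n_0)$, the pair $(i,a)$ is regular. Since $V(a)<+\infty$, the server performs $a$ units of work in $[\tau-a,\tau]$. Apart from $i$, the customers served in this interval are of three types.
\begin{itemize}
\item A customer $l$ of age $a_l>Ka$ has, by (P2),
\begin{equation*}
S_l>V(a_l)-a\ge V(a_l)-a_l/K\ge(1-\eps)V(a_l).
\end{equation*}
So it is marked, and there are at most $j-1$ such customers.
\item The customers of age in $((1+\eps)a,Ka]$ are all present throughout the interval $[\tau-(1+\eps)a,\tau-a]$. By \eqref{eq:good} this interval contains a time with $N\le n_0$. So there are at most $n_0$ of them, and they receive at most $\eps a$ in total.
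\item The customers of age at most $(1+\eps)a$ receive at most $(\rho+2\eps)a$ in total.
\end{itemize}
Hence $a\le jV(a)+(\rho+3\eps)a$, which gives $S_i>c_-a/j$. Thus $i$ is marked.
\end{proof}

\begin{rmk}
The limit in Theorem \ref{thm:yule} is asymptotic to $\Gamma(1/\rho)n^{1-1/\rho}$, so the limit law has an infinite moment of order $1/\rho-1$. By Fatou's lemma, for each $\rho\in(0,1)$ the range of $p$ in Theorem \ref{thm:sub} cannot be enlarged, even for independent inputs.
\end{rmk}

\section{Some features of the fractional Erlang queue under processor sharing}\label{sec6}
In this section the input is the independent fractional Erlang one, with $\nu\in(0,1)$. We put $r=\lambda/\mu$ and $g=1/(\mu\Gamma(1-\nu))$, so that $\oG(x)\sim gx^{-\nu}$. Both results below rest on a Lemma that complements the lower bound of Lemma \ref{lem:present}.

\begin{lem}\label{lem:quenched}
For each $\delta\in(0,1)$ there are $\eta,c>0$ with the following property. Let $n\ge1$, and suppose that the arrival times are deterministic, with ages $a_1>\dots>a_m>0$ at the observation time. If
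\begin{equation}\label{eq:hyp}
(1-\nu)g\sum_{i=1}^ma_i^{-\nu}\le(1-\delta)n^{1-\nu},\qquad\#\{i:a_i\le b\}\le\eta n^{1-\nu}b^\nu\ \text{ for all }b>0,
\end{equation}
then the number $N$ of customers present satisfies
\begin{equation*}
\bP(N\ge n)\le\big(2+\log_2(a_1/a_m)\big)e^{-cn}.
\end{equation*}
\end{lem}
\begin{proof}
Put $\beta=(1-\delta/2)/(1-\delta)>1$ and define $h(a)$ and $w(a)$, for $a\ge0$, by
\begin{equation*}
h(a)^{1-\nu}=\frac\delta2n^{1-\nu}+\beta(1-\nu)g\sum_{a_i>a}a_i^{-\nu},\qquad w(a)=\frac a{h(a)}.
\end{equation*}
Then $h$ is non-increasing and $(\delta/2)^{1/(1-\nu)}n\le h\le n$. Since $z\mapsto z^{1/(1-\nu)}$ is convex, the jump of $h$ at $a_i$ has size at least $\beta ga_i^{-\nu}h(a_i)^\nu$. Hence
\begin{equation}\label{eq:profile}
\beta g\sum_{a_i>a}w(a_i)^{-\nu}\le h(a).
\end{equation}
We will show that, with high probability, $V(a_i)\ge w(a_i)$ for every $i$.

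Fix $\gamma\in(1/\beta,1)$. Choose $K\ge2$ and $x_0$ such that $\oG((1-1/K)x)\le\gamma\beta gx^{-\nu}$ for $x\ge x_0$. Call customer $i$ \emph{large} if $S_i>(1-1/K)w(a_i)$. The customers with $w(a_i)<x_0$ have age at most $x_0n$, so there are at most $\eta x_0^\nu n$ of them. By \eqref{eq:profile}, the mean number of large customers of age greater than $a$ is at most $\gamma h(a)+\eta x_0^\nu n$.

Let $Z(0)$ be the number of large customers. For $a$ in the grid $\{2^{-l}a_1:l\ge0\}\cap[a_m,a_1]$, let
\begin{equation*}
Z(a)=\sum_{a_i\le Ka}\min\Big\{1,\frac{2nS_i}{a}\Big\}+\#\{i\text{ large}:a_i>Ka\}.
\end{equation*}
There is $C_1$ with $m_G(x)/x\le C_1x^{-\nu}$ for all $x>0$. So by \eqref{eq:hyp} the first sum has mean at most $\eta C_1(2K)^\nu n$. If $\eta$ is small enough, we get $\E[Z(a)]\le\frac{1+\gamma}2h(a)$ for $a=0$ and for all $a$ in the grid. Each $Z(a)$ is a sum of independent variables with values in $[0,1]$, so Chernoff's bound gives $\bP(Z(a)\ge h(a))\le e^{-cn}$. It remains to show that $N<n$ when $Z(a)<h(a)$ for all these values of $a$.

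Suppose that $V(a_i)<w(a_i)$ for some $i$, and let $a^*$ be the largest such age. Take $a$ in the grid with $a/2<a^*\le a$. By (P2), the server performs $a^*$ units of work in the last $a^*$ units of time, and each customer receives at most $S_i\wedge w(a^*)$ of them. A customer of age $a_i>Ka$ who receives some of them has
\begin{equation*}
S_i>V(a_i)-V(a^*)\ge w(a_i)-w(a^*)\ge(1-1/K)w(a_i),
\end{equation*}
so it is large. Since $w(a^*)\ge a/(2n)$, we obtain $a^*\le w(a^*)Z(a)$. This says that $Z(a)\ge h(a^*)\ge h(a)$, a contradiction. Therefore $V(a_i)\ge w(a_i)$ for all $i$. By (P1) every customer present is large, and $N\le Z(0)<h(0)\le n$.
\end{proof}

\subsection{Tail of the limit law}\label{sub61}
We can now show that the bound \eqref{eq:lower} is exact on the logarithmic scale.

\begin{thm}\label{thm:tail}
For every $\nu\in(0,1)$ and $r\in(0,+\infty)$, the limit law of Theorem \ref{thm:limit} satisfies
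\begin{equation*}
\lim_{n\to+\infty}\frac{\log\bP(N_{\nu,r}\ge n)}{n^{1-\nu}}=-\frac1{(1-\nu)r}.
\end{equation*}
\end{thm}
\begin{proof}
The lower bound follows from \eqref{eq:lower}, since
\begin{equation*}
\sum_{j\le n}\log\Big(1+\frac1{rj^\nu}\Big)\sim\frac{n^{1-\nu}}{(1-\nu)r}.
\end{equation*}
For the upper bound we may use the fractional Erlang input with $\lambda/\mu=r$. With observation time $t$, put $\Lambda_t=g\sum_{i\le A(t)}a_i^{-\nu}$. Lemma \ref{lem:marks} with $q_j(a)=1-\exp(-yga^{-\nu})$ gives
\begin{equation*}
\E[e^{-y\Lambda_t}]=\bP(Y=0)\to\frac1{1+yr},\qquad y>0.
\end{equation*}
So $\Lambda_t$ converges in law to an exponential variable of mean $r$; limits of this kind are known for renewal shot noise (\cite{IMM}).

Fix $\delta\in(0,1)$ and $n$, and let $\eta,c$ be given by Lemma \ref{lem:quenched}. The second condition in \eqref{eq:hyp} holds if all the ages exceed $2^{-n}t$ and
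\begin{equation*}
\#\{i:a_i\le2^{-l}t\}\le\frac\eta2n^{1-\nu}(2^{-l}t)^\nu,\qquad l=0,\dots,n-1.
\end{equation*}
The number of arrivals in a closed interval of length $b$ is stochastically at most $1+A(b)$, and $A(b)/b^\nu$ converges in law to $\lambda L_\nu(1)$. We condition on the arrivals, apply Lemma \ref{lem:quenched} and let $t\to+\infty$, using \eqref{eq:DL}. This gives
\begin{align*}
\bP(N_{\nu,r}\ge n)&\le\exp\Big(-\frac{(1-\delta)n^{1-\nu}}{(1-\nu)r}\Big)+C_\nu2^{-n(1-\nu)}\\
&\quad+n\,\bP\Big(\lambda L_\nu(1)\ge\frac\eta2n^{1-\nu}\Big)+(n+2)e^{-cn}.
\end{align*}
Since $L_\nu(1)$ has all exponential moments, the last three terms are $o(e^{-yn^{1-\nu}})$ for every $y>0$. We conclude by letting $n\to+\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{rmk}
For the classical $M/E_k/1$ queue under PS with $\lambda<\mu$, the limit tail is $(\lambda/\mu)^n$. For $\nu<1$ there are no exponential moments. So Theorem \ref{thm:sub} cannot be strengthened to exponential moments, even when $\rho=0$.
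\end{rmk}

\subsection{Sojourn times}\label{sub62}
Arrivals come in clusters and do not see the queue at a typical time. What they see grows, but only like a power of the logarithm.

\begin{thm}\label{thm:sojourn}
For the independent fractional Erlang input with $\nu\in(0,1)$ under PS, put
\begin{equation*}
\ell_m=\Big(\frac{(1-\nu)\sin(\pi\nu)}{\pi\nu}\,\frac\lambda\mu\,\log m\Big)^{\frac1{1-\nu}}.
\end{equation*}
Then, in probability as $m\to+\infty$,
\begin{equation*}
\frac{N(A_m)}{\ell_m}\to1\qquad\text{and}\qquad\frac{D_m-A_m}{\ell_mS_m}\to1.
\end{equation*}
In particular $(D_m-A_m)/\ell_m$ converges in law to $GE_\nu(k,k\mu)$.
\end{thm}
\begin{proof}
The process $e^s\sigma_\nu(e^s)^{-\nu}$, $s\in\mathbb R$, is stationary with mean $1/\Gamma(1+\nu)$. By the ergodic theorem, $(\log U)^{-1}\int_1^U\sigma_\nu(u)^{-\nu}du$ converges almost surely and in mean as $U\to+\infty$. The limit does not depend on the increments of $\sigma_\nu$ over any bounded interval, so it is constant by the zero-one law. Since $A_i=\sigma_\nu(J_i)$ with $J_i\sim i/\lambda$, and $\sigma_\nu$ is increasing, we obtain
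\begin{equation}\label{eq:loglln}
\sum_{i<m}A_i^{-\nu}\sim\frac{\lambda\log m}{\Gamma(1+\nu)},\qquad\text{that is,}\qquad(1-\nu)g\sum_{i<m}A_i^{-\nu}\sim\ell_m^{1-\nu}\quad\text{a.s.}
\end{equation}
Here we used $\Gamma(1-\nu)\Gamma(1+\nu)=\pi\nu/\sin(\pi\nu)$. As $iA_i^{-\nu}\le2\sum_{i/2<l\le i}A_l^{-\nu}$, it also follows that
\begin{equation}\label{eq:nopeak}
\max_{i<m}iA_i^{-\nu}=o(\log m)\quad\text{a.s.}
\end{equation}
The vector of the times $A_i'=A_m-A_{m-i}$, $1\le i<m$, has the law of $(A_1,\dots,A_{m-1})$. So it satisfies \eqref{eq:loglln} and \eqref{eq:nopeak} in probability.

Fix $C>0$ and put $I_m=[A_m,A_m+C\ell_m]$. It is enough to prove that
\begin{equation}\label{eq:window}
\sup_{u\in I_m}|N(u)/\ell_m-1|\to0\quad\text{in probability}.
\end{equation}
Indeed, on $\{S_m<C/2\}$ customer $m$ is then served at rate $(1+o(1))/\ell_m$ until it leaves, and $C$ is arbitrary. Let $\eps\in(0,1)$.

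For the upper bound take $n=\lceil(1+\eps)\ell_m\rceil$ and $\delta>0$ with $(1-\delta)(1+\eps)^{1-\nu}>1$. By \eqref{eq:loglln} and \eqref{eq:nopeak}, the ages $A_i'$ at time $A_m$ satisfy \eqref{eq:hyp} with probability tending to $1$. Moreover $\log(A_{m-1}'/A_1')=O(\log m)$ in probability, and $e^{-cn}\log m\to0$. By Lemma \ref{lem:quenched}, fewer than $n$ earlier customers are present at time $A_m$, with probability tending to $1$. The number of arrivals in $I_m$ is $O(\ell_m^\nu)$ in probability. This proves the upper half of \eqref{eq:window}.

For the lower bound take $n=\lfloor(1-\eps)\ell_m\rfloor$ and the observation time $A_m+C\ell_m$. Apply the marking of Lemma \ref{lem:present} to the customers with $A_i'>\ell_m^2$ only. The other earlier customers are $O(\ell_m^{2\nu})$ in number, so they contribute $o(\log m)$ to $\sum_i(A_i')^{-\nu}$, in probability. An examined customer has age $a=A_i'+C\ell_m\sim A_i'$, and $a/j\ge\ell_m$ for $j\le n$. Hence $\oG(a/j)\sim j^\nu g(A_i')^{-\nu}$, uniformly in $i$ and in $j\le n$.

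Let $\xi_j$ be the sum of the marking probabilities $\oG(a/j)$ over the customers examined when exactly $j-1$ marks have been given. If fewer than $n$ customers are marked, every examined customer is counted in one of $\xi_1,\dots,\xi_n$. By \eqref{eq:loglln} we then have, with $o(1)$ in probability,
\begin{equation}\label{eq:consumed}
\sum_{j=1}^nj^{-\nu}\xi_j\ge(1-o(1))\frac{\ell_m^{1-\nu}}{1-\nu}.
\end{equation}
Given the arrivals and the procedure up to the $(j-1)$-th mark, the mean of $\xi_j$ is the probability that a $j$-th mark is given, so it is at most $1$. The same holds for the part of $\xi_j$ that starts at any given customer. Expanding the square, we see that the conditional second moment of $\xi_j$ is at most $2$. So the left-hand side of \eqref{eq:consumed} is at most $\sum_{j\le n}j^{-\nu}\le n^{1-\nu}/(1-\nu)$ plus a martingale of variance at most $2\sum_{j\le n}j^{-2\nu}=o(n^{2-2\nu})$. As $n\le(1-\eps)\ell_m$, the probability of \eqref{eq:consumed} tends to $0$. Thus, with probability tending to $1$, at least $n$ customers are marked. They are present throughout $I_m$, which completes the proof of \eqref{eq:window}.
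\end{proof}

\end{document}
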